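# A Short Proof of the Rate of Convergence and Consistency of the Deep Quantile Regression Estimator for Change Point Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

This article gives a short proof of the main result of Kinyita, Waititu and Ngunyi on deep quantile regression with one structural break: the joint estimator is consistent, and the estimated break fraction has error $O_p(T^{-1})$. The rate follows from one deterministic inequality and the ergodic theorem, and consistency is a corollary of the rate. No blocking, coupling, chaining, Hájek–Rényi inequality or dyadic peeling is needed. The proof of the rate also applies to ergodic regimes, untrimmed searches and networks with unidentified weights. A separate section considers networks that grow with the sample size. There the original assumptions are shown to be insufficient, and a corrected statement is derived from the same inequality.

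## Keywords

Change Point, Deep Quantile Regression, Rate of Convergence, Consistency, Ergodic Theorem

## 1. Introduction

When the law of a time series changes, one wants to know when it changed. The statistical study of such changes goes back to work on industrial inspection [1]. Quantile regression [2] allows the question to be asked about any part of a conditional distribution, including the tails that matter in finance.

Kinyita, Waititu and Ngunyi [3] fit one neural network on each side of a candidate break and minimise the total pinball loss. Their main result on this deep quantile regression change-point detection (DQR-CPD) estimator is the $O_p(T^{-1})$ rate for the break fraction (their Theorem 5), together with joint consistency (their Theorem 4). They argue for consistency by blocking, coupling and an entropy integral. They then split the localised criterion into drift and noise, and apply a maximal inequality on dyadic shells.

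The same rate is known in many other models. Hinkley [4] obtained it for likelihood estimators under a condition on sums running outward from the break. He and Severini [5] showed that this condition is restrictive, and treated independent data by means of maximal inequalities. Linear median and quantile regression were studied in [6] [7]. Ciuperca [8] covered nonlinear quantile regression with independent errors, using Bernstein's inequality and root-$n$ estimates for the parameters.

For time series, Bardet, Kengne and Wintenberger [9] obtained the rate for quasi-likelihood estimators. The closest earlier work in generality is that of Ling [10], who allows a general objective function. That work, described here from memory, also uses uniform strong laws running forward and backward from the break. Recently, Gurdogan and Menz [11] gave a pathwise analysis of a log-determinant criterion, which yields consistency without a rate.

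Several ingredients below are therefore classical. Strong laws anchored at the break come from the work just cited. So does the comparison of the fitted split with the true split at the same fitted parameters. The separation constant $\kappa$ has a counterpart in the proof of Lemma 2.1 of [5].

The step that appears to be new is the extrapolation in Lemma 3. The gain from misplacing the break is scaled up from the misassigned observations to the whole regime. One of the two fitted networks then cancels, and the rate follows before anything is known about either network or about the break fraction. This removes the preliminary consistency stage and the localisation that usually follows it.

Section 2 contains the model and the complete proof of Theorems 4 and 5 of [3]. Section 3, which that proof does not use, treats networks of growing size. Section 4 concludes.

## 2. Methodology

### 2.1. Quantile Regression

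Fix $\tau\in(0,1)$. The pinball loss $\rho_\tau(u)=u(\tau-\mathbb I\{u<0\})$ is 1-Lipschitz. Let $Y$ have distribution function $F$. The map $s\mapsto\rho_\tau(Y-s)$ has derivative $\mathbb I\{Y\le s\}-\tau$ for $s\ne Y$, so Fubini's theorem gives

$$\mathbb E[\rho_\tau(Y-v)-\rho_\tau(Y-q)]=\int_q^v(F(s)-\tau)\,ds. \tag{1}$$

If $F(q)=\tau$ and $F$ is strictly increasing near $q$, then (1) is positive for every $v\ne q$. This is the familiar fact that the quantile minimises the expected loss.

### 2.2. The Change-Point Model

Let $f(x;\theta)$ be a network with parameter $\theta$ in a compact set $\Theta\subset\mathbb R^p$. The observations $(X_t,Y_t)$ fall into two regimes, $I_1=\{1,\dots,T^*\}$ and $I_2=\{T^*+1,\dots,T\}$, with conditional quantiles

$$Q_\tau(Y_t\mid X_t=x)=f(x;\theta_j^*),\qquad t\in I_j,\quad j=1,2. \tag{2}$$

The DQR-CPD estimator $(\hat T,\hat\theta_1,\hat\theta_2)$ is any measurable minimiser of

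$$\sum_{t\le k}\rho_\tau(Y_t-f(X_t;\theta_1))+\sum_{t>k}\rho_\tau(Y_t-f(X_t;\theta_2)) \tag{3}$$

over $\theta_1,\theta_2\in\Theta$ and over a set of candidate dates $k$ that contains $T^*$. In [3] the candidates lie in a trimmed range $[\epsilon T,(1-\epsilon)T]$; here trimming is optional. Write $\hat\lambda=\hat T/T$ and $\lambda^*=T^*/T$.

### 2.3. Asymptotic Properties of the DQR-CPD Estimator

#### 2.3.1. Assumptions

The following conditions are contained in Assumptions 7–10 of [3], in that order.

**Assumption 1.** *Each regime is a stretch of a fixed strictly stationary sequence whose strong mixing coefficients satisfy $\alpha(n)\le c_1e^{-c_2n}$, where $c_1,c_2>0$.*

**Assumption 2.** *In regime $j$, the conditional law of $Y_t$ given $X_t=x$ has a density that is positive near $f(x;\theta_j^*)$.*

**Assumption 3.** *The parameters are identified: in regime $j$, the only $\theta\in\Theta$ with $f(X_t;\theta)=f(X_t;\theta_j^*)$ almost surely is $\theta_j^*$. Moreover, $\theta_1^*\ne\theta_2^*$.*

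**Assumption 4.** *There are constants $C_g<\infty$ and $\epsilon_0>0$ such that $\epsilon_0\le\lambda^*\le1-\epsilon_0$ and*

$$|f(x;\theta)-f(x;\theta')|\le C_g\|\theta-\theta'\|\quad\text{for all }x,\theta,\theta'.$$

Assumption 3 spells out the identifiability condition of [3], without which the weights cannot be estimated consistently. The Lipschitz bound follows from the uniform gradient bound assumed there. The entropy condition of [3] (its Assumption 11) holds automatically for a compact Lipschitz family, so it is omitted.

For $t\in I_j$, define the excess loss and the excess risk by

$$r_t(\theta)=\rho_\tau(Y_t-f(X_t;\theta))-\rho_\tau(Y_t-f(X_t;\theta_j^*)),\qquad R_j(\theta)=\mathbb E\,r_t(\theta). \tag{4}$$

Put $B=C_g\operatorname{diam}\Theta$. The function $r_t$ is $C_g$-Lipschitz and vanishes at $\theta_j^*$. Hence $|r_t|\le B$, and $R_j$ is finite and $C_g$-Lipschitz without any moment condition on $Y_t$.

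A *window* is a nonempty set of consecutive sample times that ends at $T^*$ or starts at $T^*+1$. In particular, $I_1$ and $I_2$ are windows. For a window $I\subseteq I_j$, put

$$\bar r_I(\theta)=\frac1{|I|}\sum_{t\in I}r_t(\theta),\qquad \Delta(I)=\sup_{\theta\in\Theta}|\bar r_I(\theta)-R_j(\theta)|. \tag{5}$$

Three lemmas are needed. The first two are standard, and their proofs are included for completeness.

**Lemma 1 (Separation).** *Each $R_j$ is nonnegative and vanishes only at $\theta_j^*$. Consequently,*

$$\kappa:=\epsilon_0\min_{\theta\in\Theta}\{R_1(\theta)+R_2(\theta)\}>0. \tag{6}$$

*Proof.* For the first claim, apply (1) conditionally on $X_t$ and use Assumptions 2 and 3. Since $\theta_1^*\ne\theta_2^*$, the continuous function $R_1+R_2$ is positive on the compact set $\Theta$. ∎

The next lemma uses Birkhoff's ergodic theorem [12]: averages of an integrable function along a stationary ergodic sequence converge almost surely to its mean.

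**Lemma 2 (Uniform Convergence on Windows).** *For every $\eta>0$,*

$$\pi_N(\eta):=\sup_T\,\mathbb P\big(\Delta(I)>\eta\text{ for some window with }|I|\ge N\big)\to0\quad\text{as }N\to\infty. \tag{7}$$

*Proof.* Strong mixing is preserved by time reversal and implies ergodicity. So regime $j$, read outward from the break, has the law of an initial stretch of a fixed stationary ergodic sequence. Let $\Delta_{j,n}$ be the deviation (5) computed from the first $n$ terms of that sequence.

Restricting the supremum to a finite $\delta$-net of $\Theta$ lowers $\Delta_{j,n}$ by at most $2C_g\delta$. On the net, the deviation tends to zero almost surely by the ergodic theorem. As $\delta$ is arbitrary, $\Delta_{j,n}\to0$ almost surely. Therefore

$$\pi_N(\eta)\le\sum_{j=1}^2\mathbb P\Big(\sup_{n\ge N}\Delta_{j,n}>\eta\Big)\to0.\qquad∎$$

Let $m=|\hat T-T^*|$ and $D=\max\{\Delta(I_1),\Delta(I_2)\}$. When $m\ge1$, let $W$ be the window of the $m$ times that the split at $\hat T$ assigns to the wrong regime.

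**Lemma 3 (Extrapolation).** *For every sample,*

$$\epsilon_0\{R_1(\hat\theta_1)+R_2(\hat\theta_2)\}\le D+Bm/T, \tag{8}$$

*and, if $m\ge1$,*

$$\kappa\le D+2\Delta(W). \tag{9}$$

*Proof.* By symmetry, assume $\hat T\le T^*$. Let

$$S(k)=\sum_{t\le k}r_t(\hat\theta_1)+\sum_{t>k}r_t(\hat\theta_2).$$

This is the criterion (3) at $(k,\hat\theta_1,\hat\theta_2)$ minus its value at $(T^*,\theta_1^*,\theta_2^*)$. Minimality gives $S(\hat T)\le0$ and $S(\hat T)\le S(T^*)$.

Put $g=\bar r_W(\hat\theta_1)-\bar r_W(\hat\theta_2)$, or $g=0$ if $m=0$. Then $S(T^*)-S(\hat T)=mg$. It follows that $g\ge0$ and $S(T^*)\le mg$, so

$$\lambda^*R_1(\hat\theta_1)+(1-\lambda^*)R_2(\hat\theta_2)\le D+\frac{S(T^*)}T\le D+\frac mT\,g. \tag{10}$$

Since $g\le B$, this proves (8).

Now let $m\ge1$. Because $g\ge0$, $m\le T^*$ and $W\subseteq I_1$,

$$\frac mT\,g\le\lambda^*g\le\lambda^*\{R_1(\hat\theta_1)-R_1(\hat\theta_2)\}+2\Delta(W). \tag{11}$$

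Substitute (11) into (10). The terms in $\hat\theta_1$ cancel, leaving

$$\lambda^*R_1(\hat\theta_2)+(1-\lambda^*)R_2(\hat\theta_2)\le D+2\Delta(W).$$

The left side is at least $\kappa$. ∎

In words, if the break is misplaced and the averages over $I_1$, $I_2$ and $W$ are accurate, then a single network fits both regimes. Lemma 1 rules this out.

#### 2.3.2. Rate of Convergence

The following theorem contains Theorem 5 of [3].

**Theorem 1 (Rate of Convergence).** *Under Assumptions 1–4, for all $T$ and all $N\ge1$,*

$$\mathbb P\big(|\hat T-T^*|\ge N/\epsilon_0\big)\le\pi_N(\kappa/4). \tag{12}$$

*In particular, $|\hat\lambda-\lambda^*|=O_p(T^{-1})$.*

*Proof.* If $m\ge N/\epsilon_0$, then also $T\ge N/\epsilon_0$, so each of the windows $I_1$, $I_2$ and $W$ has at least $N$ elements. By (9), one of them has $\Delta(I)\ge\kappa/3$. This proves (12), and Lemma 2 gives $|\hat T-T^*|=O_p(1)$. ∎

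#### 2.3.3. Consistency

Theorem 4 of [3] is now a corollary.

**Theorem 2 (Consistency).** *Under Assumptions 1–4, as $T\to\infty$,*

$$(\hat\lambda-\lambda^*,\ \hat\theta_1-\theta_1^*,\ \hat\theta_2-\theta_2^*)\xrightarrow{p}0. \tag{13}$$

*Proof.* Theorem 1 gives $m/T\xrightarrow{p}0$, and Lemma 2 gives $D\xrightarrow{p}0$. By (8), $R_j(\hat\theta_j)\xrightarrow{p}0$. By Lemma 1 and compactness, $R_j$ is bounded away from zero outside any neighbourhood of $\theta_j^*$. Hence $\hat\theta_j\xrightarrow{p}\theta_j^*$. ∎

**Remark.** Mixing was used only to obtain ergodicity. In Theorem 1, Assumption 3 was used only to obtain $\kappa>0$. Under Assumption 2, this says exactly that no single $\theta\in\Theta$ gives the conditional quantile in both regimes. The rate therefore holds when the weights are unidentified, as happens when hidden units can be permuted. No derivative in $\theta$ was taken, so ReLU networks with bounded inputs and weights are covered.

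## 3. Networks of Growing Size

Theorems 4 and 5 of [3] are stated for a compact $\Theta\subset\mathbb R^p$ and fixed limits $\theta_j^*$, which is the setting of Section 2. However, Assumption 11 of [3] asks that the logarithm of the $L_1(\mathbb P)$ covering number of the class be $o(T)$, and this suggests letting the network vary with $T$. In this section $f$, $\Theta$, $\theta_j^*$ and the laws of the regimes may all depend on $T$.

### 3.1. Counterexamples

The original assumptions do not suffice in this setting. Both examples take $\tau=1/2$, independent observations and $T^*=\lfloor T/2\rfloor$.

**Example 1 (Identification must be uniform in $T$).** Let $f(x;\theta)=\theta/T$ on $\Theta=[-2,2]$, with $\theta_1^*=0$, $\theta_2^*=1$ and standard normal errors. Moving the break to any other date changes the law of the sample by at most $1/(2T)$ in Kullback–Leibler divergence. So no estimator is consistent for all break fractions.

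**Example 2 ($L_1(\mathbb P)$ entropy is too weak, even with uniform identification).** This example uses a smooth parametric family rather than a standard architecture. Let $X_t$ be uniform on $[0,1]$. Let $Y_t=\mu_j+e_t$ in regime $j$, where $\mu_1=0$, $\mu_2=1/2$, and $e_t$ is independent of $X_t$ with density $(1-|u|)_+$.

Cut $[0,1]$ into $T^3$ equal cells. Let $h_1,\dots,h_q$ be all functions obtained from $h(x)=x$ by replacing it, on each of at most $T$ cells, with one of the constants $\pm2$. Define

$$f(x;a,w)=a+\sum_{i=1}^q w_i^2h_i(x),\qquad |a|\le2,\quad\|w\|\le1,\qquad\theta_j^*=(\mu_j,0).$$

Then $|f|\le4$, and the gradient in $(a,w)$ has norm at most $\sqrt{17}$. With $s=\|w\|^2$, the function $f$ lies within $3s/T^2$ of $a+sx$ in $L_1(\mathbb P)$. So the $L_1(\mathbb P)$ covering number at each fixed radius stays bounded as $T\to\infty$.

The map $(b,s)\mapsto\mathbb E|b+sX_t|$ is a norm on $\mathbb R^2$. Together with (1), this gives, for large $T$,

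$$R_j(a,w)\ge c\,\mathbb E\big(f(X_t;a,w)-\mu_j\big)^2\ge c'(|a-\mu_j|+s)^2,$$

with $c,c'>0$ independent of $T$. Identification is therefore uniform.

With probability at least $1-1/T$, the $X_t$ lie in distinct cells. Every vertex of $[-2,2]^T$ then has the form $(h_i(X_t))_{t\le T}$, and $(Y_t)_{t\le T}$ is a convex combination of these vertices. So one parameter interpolates the whole sample, and every candidate date minimises (3). In particular, the earliest minimiser is inconsistent.

### 3.2. Assumptions

**Assumption 5.** *Assumptions 1–4 hold for each $T$, with $c_1,c_2,C_g,\epsilon_0$ independent of $T$. There are also positive constants $B$, $\nu$ and $\gamma(\delta)$ for each $\delta>0$, all independent of $T$, such that*

$$|f(x;\theta)-f(x;\theta')|\le B,\qquad\|\theta_1^*-\theta_2^*\|\ge\nu,\qquad R_j(\theta)\ge\gamma(\delta)\ \text{ whenever }\ \|\theta-\theta_j^*\|\ge\delta.$$

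**Assumption 6.** *Let $H_T(\delta)$ be the logarithm of the $\delta$-covering number of $\{f(\cdot;\theta):\theta\in\Theta\}$ in the supremum norm. One of the following holds:*

*(i) $H_T(\delta)=o(T/\log T)$ for every $\delta>0$.*

*(ii) $H_T(\delta)=o(T)$ for every $\delta>0$, and the $\beta$-mixing coefficients of both regimes are bounded by a sequence $\beta(\ell)\to0$ that does not depend on $T$.*

The argument for Lemma 2 of [3] uses both an entropy bound of order $o(T/\log T)$ and Berbee's coupling, which requires $\beta$-mixing. With entropy measured in the supremum norm, either of these two strengthenings suffices here. No claim is made for entropy between $T/\log T$ and $T$ under strong mixing alone.

### 3.3. Consistency and Rate of Convergence

Three published results are used.

- **Merlevède, Peligrad and Rio** [13, Corollary 12]. Let $\xi_t$ be centred, with $|\xi_t|\le M$ and $\alpha(n)\le e^{-2cn}$. For $\eta>0$ and $n\ge2\max(c,2)$, their bound implies
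$$\mathbb P\Big(\Big|\sum_{t=1}^n\xi_t\Big|\ge\eta n\Big)\le2\exp(-c'n/\log n), \tag{14}$$
where $c'>0$ depends only on $c$, $M$ and $\eta$. Since $\alpha(n)\le1/4$, Assumption 1 supplies such a $c$.
- **Berbee** [14], in its iterated form. Let $V_1,\dots,V_n$ be random vectors such that each has $\beta$-mixing coefficient at most $b$ with the vector of its predecessors. On an enlarged probability space there are independent $\tilde V_i$, with the same marginal laws, such that $\mathbb P(\tilde V_i\ne V_i)\le b$.
- **Hoeffding** [15]. An average of $n$ independent variables in $[-B,B]$ differs from its mean by more than $\eta$ with probability at most $2\exp(-n\eta^2/(2B^2))$.

**Theorem 3 (Growing Networks).** *Under Assumptions 5 and 6, $\|\hat\theta_j-\theta_j^*\|\xrightarrow{p}0$ for $j=1,2$, and $|\hat\lambda-\lambda^*|=O_p(T^{-1})$.*

*Proof.* Lemma 3 is deterministic and remains valid, with $B$ as in Assumption 5. Every $\theta$ is at distance at least $\nu/2$ from one of the $\theta_j^*$, so $\kappa\ge\kappa_0:=\epsilon_0\gamma(\nu/2)$. In place of Lemma 2, we first show that, for every $\eta>0$,

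$$\mathbb P\big(\Delta(I)>\eta\text{ for some window with }|I|\ge\eta T\big)\to0. \tag{15}$$

Under (i), apply (14) to $r_t(\theta)-R_j(\theta)$ at level $\eta/2$. A union bound over an $\eta/4$-net in the supremum norm, and over the $T$ windows, gives (15).

Under (ii), fix $\ell$ and apply Berbee's coupling to each residue class modulo $\ell$ in each regime. The number $J$ of altered observations has mean at most $T\beta(\ell)$. The coupling changes every $\Delta(I)$ in (15) by at most $2BJ/(\eta T)$, and this exceeds $\eta/2$ with probability at most $4B\beta(\ell)/\eta^2$.

In the coupled sample, each average in question is a convex combination of $\ell$ averages, each of at least $\lfloor\eta T/\ell\rfloor$ independent terms. Apply Hoeffding's inequality at level $\eta/4$ on an $\eta/8$-net. The probability that any of the coupled deviations exceeds $\eta/2$ is then at most $2\ell T\exp(o(T)-c''T)$, where $c''>0$ depends only on $\eta$, $\ell$ and $B$. Letting $T\to\infty$ and then $\ell\to\infty$ proves (15).

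By (15), $D\xrightarrow{p}0$. By (9) and (15), $m/T\xrightarrow{p}0$. Then (8) and Assumption 5 give

$$d_T:=\max_j\|\hat\theta_j-\theta_j^*\|\xrightarrow{p}0.$$

Finally, let $\Delta^*(I)$ be the deviation (5) with the supremum restricted to $\{\theta_1^*,\theta_2^*\}$. Inequality (11) evaluates $\bar r_W$ only at $\hat\theta_1$ and $\hat\theta_2$. Hence the proof of (9) gives, whenever $m\ge1$,

$$\kappa_0\le D+4C_gd_T+2\Delta^*(W).$$

Apply (14) at level $\kappa_0/4$ to the two parameters and the two sides of the break. For large $N$,

$$\limsup_{T\to\infty}\mathbb P(m\ge N)\le8\sum_{n\ge N}\exp(-c'n/\log n).$$

The right side tends to zero as $N\to\infty$. ∎

## 4. Conclusion

The $O_p(T^{-1})$ rate and the joint consistency of the DQR-CPD estimator follow from the deterministic inequalities (8) and (9) and the ergodic theorem. The rate comes first, and it needs no information about the fitted weights. The same inequalities handle growing networks under uniform identification, boundedness and a supremum-norm entropy condition. The results of [3] on asymptotic normality and on estimation without a break are separate statements and have not been examined here.
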